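\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\bj}{\mathbf j}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The limits of root-$n$ imputation: universality of kernel ridge regression among prediction methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imputation by kernel ridge regression is root-$n$ consistent, with no model for the response mechanism, when the regression function lies in a reproducing kernel Hilbert space. We ask which regression models admit such a guarantee if any prediction method may be trained on the respondents. For convex models that are invariant under affine changes of the covariates, we give an exact answer. Some method is root-$n$ consistent for all response mechanisms with integrable inverse propensity score if and only if Sobolev kernel ridge regression is. If the model is invariant only under changes of origin and units, one fixed tensor product kernel attains the root-$n$ rate, up to a logarithmic factor, whenever any method does. For an arbitrary convex model, a mean squared error of order $1/n$ forces the Kolmogorov widths to decay with exponent at least $(\sqrt5-1)/4$, and this exponent is sharp. A parallel threshold is proved for propensity score weights.
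\end{abstract}

\section{Introduction}

Nonresponse is usually repaired in one of two ways. In imputation, a predictor is trained on the respondents and its predictions fill the empty cells. In propensity score weighting, the respondents receive weights computed from the covariates and the response indicators. The predictor does not see who is missing, and the weights do not see the study variable. This is convenient, because one predictor serves every target population and one set of weights serves every item. Standard inference, however, requires the resulting estimator to be root-$n$ consistent.

For imputation, root-$n$ consistency is known for local averaging (Cheng, 1994) and for series regression (Hahn, 1998; Newey and Robins, 2018; Han and Ding, 2026). Wang and Kim (2021) studied kernel ridge regression (KRR), and related results were given by Hirshberg et al.\ (2019), Kallus (2020) and Mou et al.\ (2023). For KRR, smoothness of the regression function is enough, and the propensity score can be arbitrarily rough. Adaptive predictors have been analyzed under further conditions that involve the propensity score (van der Laan et al., 2019; Kim et al., 2022).

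For weighting, root-$n$ results are available for series estimators (Hirano et al., 2003; Chan et al., 2016), kernel maximum entropy weights (Wang and Kim, 2021) and the highly adaptive lasso (Ertefaie et al., 2020).

All of these are sufficient conditions for particular methods. Wang and Kim (2021) note that any prediction technique could take the place of KRR, and they propose deep kernels and sparse penalties as next steps. Han and Ding (2026) suggest that modern least squares learners may inherit the good behavior of series imputation. Such learners predict well on much larger models than kernels do, so one may hope that they also give root-$n$ imputation on larger models. Their prediction rates do not settle the question, because prediction errors can cancel in the average (Dagdoug and Haziza, 2026).

The closest negative results concern the trade-off between bias and variance. Bickel and Ritov (2003) showed that an estimator of a function cannot in general be rate optimal and also be plugged into all bounded linear functionals at the root-$n$ rate. Low (1995) and Derumigny and Schmidt-Hieber (2023) quantified the variance that a small bias costs in specific models. Imputation tolerates a predictor whose variance is of order one, and these results do not identify the models on which it is possible. Lower bounds for kernel methods (Barron, 1993; Kamath et al., 2020) do not apply to nonlinear learners.

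In this paper we prove a converse to the theory of KRR imputation that covers all prediction methods. On convex models that do not depend on the choice of coordinates, no method is root-$n$ consistent unless KRR is. Without invariance, nonlinear methods can beat every kernel, and we find the largest possible gain in terms of Kolmogorov widths.

Section 2 gives the setup and Section 3 the results on imputation. Section 4 treats weighting, Section 5 applies the theory to some familiar models, and Section 6 concludes. The proofs are in the supplementary material that follows.

\section{Basic setup}

Let $(x_i,\delta_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,\delta,Y)$, where $y_i$ is recorded only when $\delta_i=1$. The parameter is $\theta=E(Y)$, and $\delta$ and $Y$ are independent given $X$. Write $m(x)=E(Y\mid x)$, $\varepsilon_i=y_i-m(x_i)$, $\pi(x)=\Pr(\delta=1\mid x)$ and $\omega=1/\pi$.

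A \emph{prediction rule} is any measurable, possibly randomized, map that takes $n$ and the respondents' data $\{(x_i,y_i):\delta_i=1\}$ to a function $\hat m$. Tuning, feature learning and ensembling are all allowed. The imputation estimator is
\[
\hat\theta_I=\frac1n\sum_{i=1}^n\{\delta_iy_i+(1-\delta_i)\hat m(x_i)\}
=\frac1n\sum_{i=1}^n\{m(x_i)+\delta_i\varepsilon_i\}+T_n,
\]
where $T_n=n^{-1}\sum_i(1-\delta_i)\{\hat m(x_i)-m(x_i)\}$. The first term on the right has mean $\theta$ and variance $O(1/n)$, so everything depends on $T_n$. The KRR rule with kernel $K$, Hilbert space $\cH$ and penalty $\lambda$ minimizes
\[
\sum_{i=1}^n\delta_i\{y_i-h(x_i)\}^2+\lambda\|h\|_{\cH}^2\qquad\text{over }h\in\cH .
\]

Let $\F$ be a model for $m$. Our positive results hold on the large family $\mathcal P(\F)$ of populations in which $X\in[0,1]^d$, the respondents' covariates have a bounded density, $m\in\F$, $\mathrm{Var}(Y\mid x)$ is bounded, and $E\{\omega(X)\}<\infty$. When the error variance is constant, the last condition says exactly that the efficiency bound is finite.

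Our negative results use a small family. Fix a distribution $P$, which is uniform on $[0,1]^d$ except in Theorem 3. Let $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L_2(P)$, and let
\[
\Q=\{q:\ q\ge1/2,\ \ip q1=1,\ \|q\|\le2\}.
\]
The family $\G(\F)$ is indexed by $(m,q)\in\F\times\Q$, with
\[
\Pr(\delta=1)=\tfrac12,\quad X\mid\delta=1\sim P,\quad X\mid\delta=0\sim q\,dP,\quad Y\mid X\sim N\{m(X),1\}.
\]
Here $\omega=1+q$ and $E\{\omega(X)\}\le9/2$. A rule may know $\F$ and $P$. A rate holds \emph{on} a family if it holds at each fixed population in the family. No uniformity is required.

\section{Main Theory}

We consider the following assumptions.
\begin{description}
\item{[A1]} $\F$ is a convex and symmetric set of functions on $\mathbb R^d$, bounded by one, and closed under $L_2$ convergence on compact sets.
\item{[A2]} If $f\in\F$, then $f(\cdot+b)\in\F$ for all $b$. There is a constant $C_0$ such that $f(A\,\cdot)\in C_0\F$ for all $f\in\F$ and all diagonal $A$ with diagonal entries in $[1/3,3]$.
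\item{[A3]} Also $f(A\,\cdot)\in C_0\F$ for all $f\in\F$ and all rotations $A$.
\end{description}
Assumption [A1] says that $\F$ is the unit ball of a convex penalty. Assumption [A2] says that the origin and units of each covariate matter only through a constant. It holds for additive, tensor product and neural network models. Assumption [A3] holds for isotropic smoothness classes and for networks whose first layer is a general linear map.

Fix an even Schwartz function $\varphi$ on $\mathbb R$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_j=2^j\varphi(2^j\cdot)$ for $j\ge0$, and $\varphi_{-1}=0$. Let $L_j$ be convolution with $\prod_r\varphi_j(x_r)$. For $\bj\in\{0,1,\dots\}^d$, let $D_\bj$ be convolution with $\prod_r(\varphi_{j_r}-\varphi_{j_r-1})(x_r)$, and set
\[
|\bj|=j_1+\dots+j_d,\qquad t_\bj=\sup_{f\in\F}\|D_\bj f\|.
\]
We say that $\F$ has \emph{mixed smoothness} $\alpha$ if $t_\bj=O(2^{-\alpha|\bj|})$. The next lemma shows that one rough function in an invariant model generates many nearly orthogonal ones.

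\begin{lemma}\label{lem:spread}
Under [A1]--[A2] there are constants $c,C>0$ with the following property. If $0<t\le ct_\bj$, there is a symmetrically distributed random function $\gamma$ with $t\gamma\in\F$, $\|\gamma\|=1$, $\sup_xE\{\gamma(x)^2\}\le C$, and
\[
E|\ip u\gamma|^2\le C2^{-|\bj|}\|u\|^2\qquad\text{for all }u\in L_2(P).
\]
\end{lemma}

An average of many copies of $t\gamma$ lies in $\F$, and each copy can be too weak for the respondents to reveal its direction. The nonrespondents can nevertheless be concentrated where the average is positive. This leads to our main result.

\begin{theorem}\label{thm:exact}
Suppose that [A1]--[A3] hold, and let $\ell>d/2$ be an integer. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some prediction rule satisfies $\hat\theta_I-\theta=O_p(n^{-1/2})$ on $\G(\F)$.
\item[(ii)] $\sup_{f\in\F}\|f-L_jf\|=O(2^{-jd/2})$.
\item[(iii)] KRR in the Sobolev space $W_2^\ell([0,1]^d)$ with $\lambda=n^{1-2\ell/d}$ satisfies $\hat\theta_I-\theta=O_p(n^{-1/2})$ at every population in $\mathcal P(\F)$ whose respondent density is bounded away from zero.
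\end{enumerate}
\end{theorem}

\begin{remark}
The rule in (iii) does not depend on $\F$. One estimator therefore succeeds on every such model on which any rule succeeds, including a rule designed for that model. Condition (ii) is local boundedness in the Besov space $B^{d/2}_{2,\infty}$. When it fails, the proof shows that each rule is root-$n$ consistent only on a meagre subset of $\F\times\Q$.
\end{remark}

Without [A3], the Sobolev kernel is replaced by a tensor product kernel at the rough end of the Sobolev scale,
\[
K_*(x,x')=\prod_{r=1}^d\int_0^\infty\frac{\cos\{2\pi(x_r-x_r')\xi\}}{(e+\xi)\log^2(e+\xi)}\,d\xi .
\]
It satisfies $K_*(x,x)=1$. Define $\rho(\alpha)=(1+4\alpha)/(4+4\alpha)$, so that $\rho(1/2)=1/2$.

\begin{theorem}\label{thm:mixed}
Suppose that [A1]--[A2] hold, and let $0<\alpha\le1/2$.
\begin{enumerate}
\item[(a)] If some rule satisfies $\hat\theta_I-\theta=O_p(n^{-\rho(\alpha)})$ on $\G(\F)$, then $\F$ has mixed smoothness $\alpha$.
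\item[(b)] If $\alpha<1/4$ and some rule is root-$n$ consistent at all populations in $\G(\F)$ with $2/5\le\pi\le2/3$, then $\F$ has mixed smoothness $\alpha$.
\item[(c)] If $\F$ has mixed smoothness $\alpha$, then KRR with kernel $K_*$ and $\lambda=1$ satisfies $\hat\theta_I-\theta=O_p(n^{-\alpha}\log^{2d}n)$ on $\mathcal P(\F)$.
\item[(d)] If $\F$ has mixed smoothness greater than $1/2$, the same estimator satisfies $n^{1/2}(\hat\theta_I-\theta)\to N(0,\sigma^2)$ on $\mathcal P(\F)$, where $\sigma^2=\mathrm{Var}\{m(X)\}+E\{\mathrm{Var}(Y\mid X)/\pi(X)\}$ is the nonparametric efficiency bound.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a) and (c), whenever some rule is root-$n$ consistent, one KRR estimator with no tuning has error $O_p(n^{-1/2}\log^{2d}n)$. Part (b) shows that the obstruction is not an artifact of small propensity scores. If a rule succeeds only under strict positivity, KRR still has the dimension-free rate $n^{-1/4+o(1)}$. Part (d) is a variant of results of Hirshberg et al.\ (2019) and Wang and Kim (2021), included to complete the picture.
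\end{remark}

We now drop invariance and allow any covariate space. The Kolmogorov width $d_k(\F)$ is the infimum, over subspaces of $L_2(P)$ of dimension at most $k$, of the largest distance from an element of $\F$ to the subspace.

\begin{theorem}\label{thm:general}
Let $P$ be any distribution, and let $\F\subset L_2(P)$ be closed, convex, symmetric and bounded by one. Put $\kappa_*=(\sqrt5-1)/4\approx0.309$, and consider the property
\begin{equation}\label{mse}
E(\hat\theta_I-\theta)^2=O(1/n)\quad\text{on }\G(\F).
\end{equation}
\begin{enumerate}
\item[(a)] If some rule satisfies \eqref{mse}, then $d_k(\F)=O(k^{-\kappa})$ for every $\kappa<\kappa_*$. If the rule is linear in the $y_i$, then $d_k(\F)=O(k^{-1/2})$.
\item[(b)] For every $\kappa>\kappa_*$ there are such a model, with $P$ uniform on $[0,1]$, and a rule satisfying \eqref{mse}, although $k^{\kappa}d_k(\F)\to\infty$.
\end{enumerate}
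\end{theorem}

\begin{remark}
The exponent in (a) does not involve the dimension. Thus \eqref{mse} is impossible on any convex model for which linear approximation is slow, however well the model can be learned. By (b), there are models on which a nonlinear rule satisfies \eqref{mse} while KRR does not, for any kernel and penalty chosen without the outcomes.
\end{remark}

\section{Propensity score estimation}

We next exchange the roles of the two nuisance functions. Wang and Kim (2021) model the log odds of nonresponse in a reproducing kernel Hilbert space. We assume more generally that $\omega=1+e^f$ with $f\in\F$, and we leave $m$ unrestricted. A \emph{weighting rule} computes weights $\hat\omega_i$ from $\{(x_j,\delta_j):j\le n\}$ in any way, and it gives
\[
\hat\theta_{\rm PS}=\frac1n\sum_{i=1}^n\delta_i\hat\omega_iy_i .
\]
One such rule takes $\hat\omega_i=w_i(x_i)$, where
\begin{equation}\label{sgd}
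w_1=0,\qquad w_{i+1}=w_i+\tfrac14\{1-\delta_iw_i(x_i)\}K_*(\cdot,x_i).
\end{equation}
This is one pass of stochastic gradient descent on the least squares density ratio criterion of Kanamori et al.\ (2012).

\begin{theorem}\label{thm:weights}
Suppose that [A1]--[A2] hold.
\begin{enumerate}
\item[(a)] Let $0<\alpha\le1/2$, let $X$ be uniform on $[0,1]^d$, and let $Y\mid X\sim N\{m(X),1\}$. If some weighting rule satisfies $E(\hat\theta_{\rm PS}-\theta)^2=O(n^{-2\rho(\alpha)})$ for each $f\in\F$ and each $m$ with $\|m\|\le1$, then $\F$ has mixed smoothness $\alpha$.
\item[(b)] If $\F$ has mixed smoothness greater than $1/2$, the weights \eqref{sgd} satisfy $E(\hat\theta_{\rm PS}-\theta)^2\le CE(Y^2)/n$ for all $n$, all $f\in\F$, all covariate densities on $[0,1]^d$ and all study variables. The constant depends only on $\F$.
\end{enumerate}
\end{theorem}

The threshold is again mixed smoothness $1/2$. Below it no set of weights serves every item at the root-$n$ rate, and above it kernel weights do.

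\section{Application}

Consider first networks with one hidden layer and bounded output weights. The sigmoid model is the closed convex hull of the functions $\pm\sigma(a^{\rm T}x+b)$, with $\sigma$ logistic. The ReLU model is the closed convex hull of $\pm\sigma(a^{\rm T}x+b)/(1+|a|)$, with $\sigma(z)=z_+-(z-1)_+$. Both satisfy [A1]--[A3].

Sigmoid units are mixtures of half-space indicators and have these as limits. The filter $L_j$ changes a jump by order one, and a kink by order $2^{-j}$, in a layer of width $2^{-j}$. Hence $\sup_f\|f-L_jf\|$ has exact order $2^{-j/2}$ in the first model and $2^{-3j/2}$ in the second. By Theorem \ref{thm:exact}, root-$n$ imputation is possible exactly when $d=1$ and when $d\le3$, respectively.

By Theorem \ref{thm:mixed} and \eqref{iso} below, for the ReLU model with $d\ge4$ no rule has rate $n^{-\rho}$ with $\rho>(d+6)/(4d+6)$. For $d\ge7$, root-$n$ imputation fails even under strict positivity. Yet both models have finite uniform entropy integrals, so the estimator of Hirshberg and Wager (2021) is root-$n$ consistent in every dimension. That estimator corrects the predictor using the nonrespondents' covariates. Our results show that no form of training or undersmoothing on the respondents can replace such a correction.

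As a second example, let $\F$ consist of averages of functions of $r$ covariates each, taken from a H\"older ball of order $s$. Then [A1]--[A2] hold and the largest mixed smoothness is $s/r$. If $s>r/2$, KRR with $K_*$ attains the bound $\sigma^2$ without knowing $r$ or $s$. If $s<r/2$, no rule is root-$n$ consistent on $\G(\F)$.

\section{Concluding Remarks}

On invariant convex models, the Hilbert space assumption behind KRR imputation is close to necessary for every prediction method. To go further, one must restrict the response mechanism or use the nonrespondents' covariates in the fit.

Three questions remain open. We have not found the exact criterion under strict positivity, where Theorem \ref{thm:mixed} leaves the range of mixed smoothness between $1/4$ and $1/2$. Theorems \ref{thm:general}(a) and \ref{thm:weights}(a) concern mean squared error, and we do not know whether they hold for rates in probability. Finally, Theorem \ref{thm:general} gives the sharp exponent over all convex models but not a criterion for each one.

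\section*{Supplementary material}

Constants $c,C$ may change from line to line. We write $h^\wedge(\xi)=\int h(x)e^{-2\pi{\rm i}\xi^{\rm T}x}dx$, $K_x=K(\cdot,x)$, $n_0=\sum_i(1-\delta_i)$ and $\|h\|_\delta^2=E\{\delta h(X)^2\}$.

Several devices are borrowed. Lemma \ref{lem:hide} uses the $\chi^2$ change of measure that is central in Derumigny and Schmidt-Hieber (2023). Averaging random elements of a convex set is Maurey's method, and the use of characteristic functions follows Esseen. The weighting form of KRR is taken from Hirshberg et al.\ (2019) and Kallus (2020). Section S6 uses moment matching (Lepski et al., 1999) and compressed sensing (Cand\`es et al., 2006). The recursion in Section S7 is treated as in Dieuleveut and Bach (2016).

\subsection*{S1. Proof of Lemma \ref{lem:spread}}

A convolution is an average of shifts, so [A1]--[A2] give $\psi*f\in\|\psi\|_{L_1}\F$ for $f\in\F$. In particular $D_\bj f\in C\F$. By shift invariance, $D_\bj f$ has $L_2$ norm at most $t_\bj$ on every translate of the unit cube.

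Fix a smooth, compactly supported $\chi$ that equals one on $[-1,3]^d$. For real $a,b$, let $\Omega(\xi)=\prod_r(e+|\xi_r|)^a\log^b(e+|\xi_r|)$ and $\|h\|_{a,b}^2=\int|h^\wedge|^2\Omega$. We claim that
\begin{equation}\label{block}
\|\chi D_\bj f\|_{a,b}\le C\,\Omega(2^{j_1},\dots,2^{j_d})^{1/2}\,t_\bj\qquad(f\in\F).
\end{equation}
Take a Schwartz function $\chi_1$ with spectrum in $[-1/4,1/4]^d$ and no zero on the support of $\chi$. Then $\chi_1D_\bj f$ has norm at most $Ct_\bj$ in $L_2(\mathbb R^d)$, and $e+|\xi_r|\asymp2^{j_r}$ on its spectrum. Multiplication by $\chi/\chi_1$ is bounded for $\|\cdot\|_{a,b}$, because $\Omega(\xi+\xi')\le C(1+|\xi'|)^C\Omega(\xi)$. This proves \eqref{block}.

Choose $\psi=D_\bj f$ with $\|\psi\|\ge t_\bj/2$. Let $A$ be diagonal with independent uniform entries on $[2,3]$, let $b$ be uniform on $[-1,0]^d$, and put $\psi_{A,b}(x)=\psi(Ax+b)$. The image of the unit cube contains the unit cube and lies in $[-1,3]^d$. Hence $\psi_{A,b}\in C\F$, $\|\psi_{A,b}\|\ge ct_\bj$ and $E\{\psi_{A,b}(x)^2\}\le t_\bj^2$. Extend a real $u$ by zero. Plancherel's identity in $b$ gives
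\[
E\ip u{\psi_{A,b}}^2\le\int|(\chi\psi)^\wedge(\xi)|^2\,E|u^\wedge(A\xi)|^2\,d\xi .
\]
When $d=1$, we have $\int_2^3|u^\wedge(a\xi)|^2da\le\min(1,|\xi|^{-1})\|u\|^2$, by $|u^\wedge|\le\|u\|$ and Plancherel's identity. Operator norms multiply under tensor products, so in general $E|u^\wedge(A\xi)|^2\le\|u\|^2\prod_r\min(1,|\xi_r|^{-1})$. By \eqref{block} for $\|\cdot\|_{-1,0}$, the display is at most $C2^{-|\bj|}t_\bj^2\|u\|^2$. Take $\gamma=\pm\psi_{A,b}/\|\psi_{A,b}\|$ with a random sign. The bound extends to complex $u$ through real and imaginary parts. $\square$

\subsection*{S2. Two tools for the lower bounds}

\emph{Localization.} The set $\F\times\Q$ is a complete metric space. On it $\theta$ is continuous, and the law of the sample is continuous in total variation. So, for each integer $M$, the set of $(m,q)$ such that
\begin{equation}\label{local}
\Pr(|\hat\theta_I-\theta|\le Mn^{-\rho})\ge1/2\quad\text{for all }n\ge M
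\end{equation}
is closed. If the rate $n^{-\rho}$ holds on $\G(\F)$, these sets cover $\F\times\Q$, and by Baire's theorem one of them has an interior point. As $\F$ and $\Q$ are bounded and convex, there are $\epsilon\in(0,1)$, $\bar m\in(1-\epsilon)\F$ and $\bar q\in(1-\epsilon)\Q$ such that \eqref{local} holds for all
\begin{equation}\label{nbhd}
m\in\bar m+\epsilon\F,\qquad q\in\bar q+\epsilon\Q .
\end{equation}
Mean squared error is lower semicontinuous, so the same argument applies to it.

\emph{A hidden direction.} Let $k=2^{|\bj|}$, and let $\gamma_1,\gamma_2,\dots$ be independent copies of $\gamma$ from Lemma \ref{lem:spread}. Given $n$, set
\[
N=\lceil t\sqrt n\rceil,\qquad \Gamma=N^{-1/2}\sum_{\nu=1}^N\gamma_\nu,\qquad \tau=tN^{-1/2}.
\]
By convexity $\tau\Gamma\in\F$, and this remains true when $\gamma_1$ is deleted from the sum. The deleted term $t\gamma_1/N$ is bounded by one and has squared norm at most $1/n$. Lemma \ref{lem:spread} gives
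\begin{equation}\label{gam}
E\|\Gamma\|^2=1,\qquad \mathrm{Var}(\|\Gamma\|^2)\le C/k,\qquad E\ip u\Gamma^2\le C\|u\|^2/k .
\end{equation}

\begin{lemma}\label{lem:hide}
Let the data be either the respondents' data in $\G(\F)$ with $m=\bar m+\epsilon\tau\Gamma$, or the pairs $(x_i,\delta_i)$ in Theorem \ref{thm:weights}(a) with $f=\bar f+\epsilon\tau\Gamma$, where $\bar f\in(1-\epsilon)\F$. Let $E'$ be the expectation when the data are generated with $\gamma_1$ deleted. Every function-valued statistic $u$ satisfies
\[
E|\ip u\Gamma|\le C(N/k)^{1/2}(E'\|u\|^2)^{1/2}.
\]
\end{lemma}

\noindent\emph{Proof.} Let $\Lambda$ be the likelihood ratio of the two laws given all the $\gamma_\nu$, and let $h=\epsilon t\gamma_1/N$. Its conditional second moment is $(\frac12+\frac12\int e^{h^2}dP)^n\le e$ in the first case. In the second case it is at most $(1+C\|h\|^2)^n\le C$, because $1/4\le\pi\le3/4$. By exchangeability,
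\[
E|\ip u\Gamma|\le N^{1/2}E'\{\Lambda|\ip u{\gamma_1}|\}\le CN^{1/2}(E'|\ip u{\gamma_1}|^2)^{1/2}.
\]
Under $E'$ the statistic is independent of $\gamma_1$, so Lemma \ref{lem:spread} applies. $\square$

\medskip
Suppose now that $\F$ does not have mixed smoothness $\alpha\le1/2$. Along a sequence with $k\to\infty$ we may take $t=ak^{-\alpha}$, where $a\to\infty$ and $a\le\log k$. Choose $n=\lceil(k^{1+\alpha}/a^2)^{2/3}\rceil$. Then $N\sim a^{1/3}k^{(1-2\alpha)/3}$ and $\tau^2\sim a^{5/3}k^{-(1+4\alpha)/3}$, while $n^{-2\rho(\alpha)}\le a^{4/3}k^{-(1+4\alpha)/3}$. Therefore
\begin{equation}\label{scales}
n\to\infty,\qquad nN/k\sim1/a\to0,\qquad \tau n^{\rho(\alpha)}\to\infty .
\end{equation}

\subsection*{S3. Proof of Theorem \ref{thm:mixed}(a) and (b)}

For a real function $h$ and $q\in\Q$, write $z_q=\int e^{{\rm i}h}q\,dP$ and $e^{{\rm i}h}-z_1=\varsigma u$. Here $0\le\varsigma\le1$ is the norm of the left side, $\|u\|\le1$ and $\ip u1=0$. Since $q\ge1/2$,
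\[
1-|z_q|^2=\int|e^{{\rm i}h}-z_q|^2q\,dP\ge\varsigma^2/2 .
\]
Hence, for $q,q'\in\Q$ and $1\le j\le n$,
\begin{equation}\label{cf}
|z_q^j-z_{q'}^j|\le j\varsigma e^{-(j-1)\varsigma^2/4}|\ip u{q-q'}|\le C\sqrt n\,|\ip u{q-q'}| .
\end{equation}
Condition on the respondents' data and the randomization of the rule, whose law does not depend on $q$. The characteristic function of $\hat\theta_I$ at $\xi$ is then $z_q^{n_0}$, with $h=\xi\hat m/n$, times a factor of modulus one that is free of $q$. For each $\xi$, the function $u$ is a statistic in the sense of Lemma \ref{lem:hide}.

(a) Suppose that the conclusion fails, and use the sequence in \eqref{scales}. Let $m=\bar m+\epsilon\tau\Gamma$. On the event $\mathcal E=\{\|\Gamma\|\le2\}$, whose probability tends to one, define
\begin{equation}\label{qs}
q_s=\bar q+\epsilon\Big[1+\tfrac18\big\{|\Gamma|+s\Gamma-\ip{|\Gamma|+s\Gamma}1\big\}\Big],\qquad0\le s\le1 .
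\end{equation}
The function in square brackets lies in $\Q$, so \eqref{local} holds at $(m,q_s)$. The parameter there is $\theta_0+s\beta$, where by \eqref{gam}
\[
\beta=\frac\epsilon{16}\ip{\Gamma-\ip\Gamma1}m=\frac{\epsilon^2\tau}{16}\|\Gamma\|^2+O_p(k^{-1/2})=\frac{\epsilon^2\tau}{16}\{1+o_p(1)\}.
\]
Let $r=Mn^{-\rho(\alpha)}$ and $W(z)=e^{-z^2/(2r^2)}$. By \eqref{local}, the expectation of $W(\hat\theta_I-\theta_0-s\beta)$ under $(m,q_s)$ is at least $e^{-1/2}/2$.

The function $W$ is an average of the functions $e^{{\rm i}\xi z}$. So, by \eqref{cf} and Lemma \ref{lem:hide}, sampling under $q_0$ in place of $q_s$ changes this expectation by at most $C(nN/k)^{1/2}$ on average over $\Gamma$. Under $q_0$ the law of $\hat\theta_I$ does not depend on $s$, and $\int_0^1W(z-s\beta)ds\le\min(1,3r/|\beta|)$ for every $z$. Averaging over $s$ and $\Gamma$ gives
\[
\tfrac12e^{-1/2}\Pr(\mathcal E)\le E\min(1,3r/|\beta|)+C(nN/k)^{1/2}.
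\]
The right side tends to zero by \eqref{scales}, which is a contradiction.

(b) Localize with $\{q\in\Q:q\le3/2\}$ in place of $\Q$. If the conclusion fails, we may take $t=k^{-\alpha}$ along a sequence with $k\to\infty$. Put $n=\lceil t^{-4}\log^6k\rceil$ and
\[
\Gamma'=\frac{t\sqrt N}{\log^2k}\,\Gamma=\frac1{\log^2k}\sum_{\nu=1}^Nt\gamma_\nu .
\]
At each $x$ the terms $t\gamma_\nu(x)$ are independent, symmetric and bounded by one, with total variance at most $CNt^2\to0$. By Bernstein's inequality, truncating $\Gamma'$ at $\pm1$ changes it by less than any power of $1/k$ in mean square. Call the truncated function $\Gamma''$, and replace \eqref{qs} by $q_s=\bar q+\epsilon\{1+s(\Gamma''-\ip{\Gamma''}1)/4\}$.

Now $|\beta|$ has exact order $t^2/\log^2k\sim n^{-1/2}\log k$ in probability. The error from \eqref{cf} is at most $Ct^2nk^{-1/2}+o(1)$, which tends to zero because $\alpha<1/4$. The same contradiction follows with $r=Mn^{-1/2}$. $\square$

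\subsection*{S4. Proof of Theorem \ref{thm:mixed}(c) and (d)}

For any kernel, let $S=\sum_i\delta_iK_{x_i}\otimes K_{x_i}$ and $v=(S+\lambda)^{-1}\sum_i(1-\delta_i)K_{x_i}$. Then $\sum_i(1-\delta_i)\hat m(x_i)=\sum_i\delta_iv(x_i)y_i$. Hence, for every $h\in\cH$,
\begin{equation}\label{expand}
nT_n=\sum_i\delta_iv(x_i)\varepsilon_i-\lambda\ip vh_{\cH}+\sum_i\{\delta_iv(x_i)-(1-\delta_i)\}(m-h)(x_i).
\end{equation}
Define
\begin{align}
J_n&=\sum_i\delta_iv(x_i)^2+\lambda\|v\|_{\cH}^2\notag\\
&=\sup_{h\in\cH}\Big\{2\sum_i(1-\delta_i)h(x_i)-\sum_i\delta_ih(x_i)^2-\lambda\|h\|_{\cH}^2\Big\}.\label{Jn}
\end{align}
Let $g=\omega-1$. Then $\|g\|_\delta<\infty$ and $E\{(1-\delta)|m-h|\}\le\|g\|_\delta\|m-h\|_\delta$. We bound the first term of \eqref{expand} through its conditional variance and the others by the Cauchy--Schwarz inequality. If $J_n=O_p(n)$, we obtain, for any nonrandom $h=h_n$,
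\begin{equation}\label{oracle}
T_n=O_p\{n^{-1/2}+(\lambda/n)^{1/2}\|h\|_{\cH}+\|m-h\|_\delta\}.
\end{equation}

(c) Let $K=K_*$, $\lambda=1$ and $Z=\sum_i\{1-\delta_i\omega(x_i)\}K_{x_i}$. The terms of $Z$ have mean zero, so $E\|Z\|_{\cH}^2=nE\{g(X)\}$. Since $\sum_i(1-\delta_i)h(x_i)=\ip Zh_{\cH}+\sum_i\delta_ig(x_i)h(x_i)$, we have $J_n\le\|Z\|_{\cH}^2+\sum_i\delta_ig(x_i)^2=O_p(n)$.

The norm of $\cH$ is proportional to $\|\cdot\|_{1,2}$. Take $h=\sum_{2^{|\bj|}\le n}\chi D_\bj m$. By \eqref{block}, $\|h\|_{\cH}\le Cn^{1/2-\alpha}\log^{2d}n$. Also $\|m-h\|_\delta\le C\sum_{2^{|\bj|}>n}t_\bj\le Cn^{-\alpha}\log^{d-1}n$. Now apply \eqref{oracle}.

(d) By \eqref{block}, $\chi m\in\cH$. Let $\Sigma=E(\delta K_X\otimes K_X)$. The vector $n^{-1/2}Z$ has a fixed trace class covariance and is orthogonal to the null space of $\Sigma$. Up to an arbitrarily small mean squared error, it is therefore a combination, with $O_p(1)$ coefficients, of finitely many unit eigenvectors $e$ of $\Sigma$ with eigenvalues $\mu>0$. For each of these, $e=Se/(n\mu)+o_p(1)$ and $\|(I+S)^{-1/2}Se\|_{\cH}\le n^{1/2}$. Hence $\|(I+S)^{-1/2}Z\|_{\cH}=o_p(n^{1/2})$.

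For fixed $h\in\cH$ we have $(I+S)(v-h)=Z-h+\sum_i\delta_i(g-h)(x_i)K_{x_i}$, and so
\[
n^{-1/2}\|(I+S)^{1/2}(v-h)\|_{\cH}\le\|g-h\|_\delta+o_p(1).
\]
As $\cH$ is dense for $\|\cdot\|_\delta$, it follows that $\|v\|_{\cH}^2+\sum_i\delta_i(v-g)(x_i)^2=o_p(n)$. Taking $h=\chi m$ in \eqref{expand} gives $T_n=n^{-1}\sum_i\delta_ig(x_i)\varepsilon_i+o_p(n^{-1/2})$. The central limit theorem completes the proof. $\square$

\subsection*{S5. Proof of Theorem \ref{thm:exact}}

Clearly (iii) implies (i). To see that (i) implies (ii), it is enough by Theorem \ref{thm:mixed}(a) to show that, under [A3], mixed smoothness $\alpha$ implies
\begin{equation}\label{iso}
\sup_{f\in\F}\|f-L_jf\|=O(2^{-jd\alpha}).
\end{equation}
The Fourier multiplier of $L_j-L_{j-1}$ is a dilation by $2^j$ of a fixed smooth function supported in an annulus. Split that function smoothly into finitely many pieces, each supported in a cone that some rotation maps into $\{\min_r|\xi_r|\ge c|\xi|\}$. After this rotation, the corresponding piece of $(L_j-L_{j-1})f$ lies in $C\F$. Its spectrum meets only the blocks $\bj$ with $\max_r|j_r-j|\le C$, so its norm on every unit cube is $O(2^{-jd\alpha})$. Summing over the pieces and over $j$ gives \eqref{iso}.

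Now assume (ii), and take $h=L_jm$ with $2^j\asymp n^{1/d}$. Each $(L_i-L_{i-1})m$ has norm $O(2^{-id/2})$ on all unit cubes and is reproduced by $L_{i+1}$. Its derivatives up to order $\ell$ therefore have norm $O(2^{i(\ell-d/2)})$. Thus $\|h\|_{\cH}\le Cn^{\ell/d-1/2}$ and $\|m-h\|_\delta\le Cn^{-1/2}$. By \eqref{oracle}, it remains to show that $J_n=O_p(n)$.

Divide each dyadic cube $Q$ into a fixed large number of equal subcubes, and call $Q$ \emph{filled} if each subcube contains a respondent. By Markov's polynomial inequality, the supremum over a filled cube of a polynomial of degree below $\ell$ is at most twice its maximum modulus at the respondents in the cube. By the Bramble--Hilbert lemma, every $h\in\cH$ is uniformly within $C|Q|^{\ell/d-1/2}\|h\|_{W_2^\ell(Q)}$ of such a polynomial on $Q$. So, if $Q$ is filled and $n|Q|\ge2^{-d}$,
\begin{equation}\label{cube}
\sup_Qh^2\le C(n|Q|)^{2\ell/d-1}\Big\{\sum_{x_i\in Q}\delta_ih(x_i)^2+\lambda\|h\|_{W_2^\ell(Q)}^2\Big\}.
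\end{equation}
Start with $[0,1]^d$, which is filled with probability tending to one. Split a cube into its dyadic children whenever $n|Q|\ge1$ and all the children are filled. Let $n_0(Q)$ be the number of nonrespondents in $Q$. Maximizing \eqref{Jn} cube by cube with \eqref{cube} gives
\[
J_n\le C\sum_{Q\text{ final}}(n|Q|)^{2\ell/d-1}n_0(Q)^2 .
\]
Condition on response indicators with at least $cn$ respondents. A given cube is final with probability at most $Ce^{-cn|Q|}$, independently of $n_0(Q)$. The density $q$ of the nonrespondents is square integrable, because $\|g\|_\delta<\infty$ and the respondent density is bounded. Moreover $E\{n_0(Q)^2\}\le Cn^2|Q|\int_Q(q+q^2)$. The cubes of one generation therefore contribute at most $Cn(n|Q|)^{2\ell/d}e^{-cn|Q|}$ in expectation. The sum over generations is $O(n)$. $\square$

\subsection*{S6. Proof of Theorem \ref{thm:general}}

\emph{Step 1: a nearly unbiased estimator.} By localization, $E(T_n^2)\le C/n$ uniformly on \eqref{nbhd} for large $n$. Let $e=(n_0/n)(\hat m-m)$. Given the training data, $T_n$ has mean $\ip qe$ and variance at least $\mathrm{Var}_q(e)/n$. Since $q\ge1/2$, we get $E\|e\|^2\le C$ and $|\ip q{Ee}|\le Cn^{-1/2}$. Formula \eqref{qs}, with any function of norm at most two in place of $\Gamma$, shows that differences of admissible $q$ fill a ball of centered functions. Hence $\|Ee\|\le Cn^{-1/2}$.

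Put $\tilde m=2n_0\hat m/n-\bar m$, subtract $\bar m(x_i)$ from $y_i$, and rename $\epsilon\F$ as $\F$. The training data are a random thinning of $n$ independent observations $y_i=f(x_i)+\varepsilon_i$ with $x_i\sim P$. In that regression model,
\begin{equation}\label{unbiased}
\|E_f\tilde m-f\|\le Cn^{-1/2},\qquad E_f\|\tilde m\|^2\le C\qquad(f\in\F).
\end{equation}

\emph{Step 2: linear rules.} Let $E_0$ be the expectation under a fixed or random regression function $f_0$, and define the operator
\[
A\phi=E_0\Big\{\tilde m\sum_i\phi(x_i)\varepsilon_i\Big\}.
\]
Suppose that $E_0\|\tilde m\|^2\le C_1$. Bessel's inequality gives $\|A\|_{\rm HS}^2\le C_1n$. So $A=A_1+A_2$, where $A_1$ has rank at most $4C_1n$ and $\|A_2\|\le1/2$. The range $V$ of $(I-A_2)^{-1}A_1$ satisfies
\begin{equation}\label{dist}
\dim V\le4C_1n,\qquad\mathrm{dist}(\phi,V)\le2\|(A-I)\phi\|\quad\text{for all }\phi .
\end{equation}
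If the rule is linear, take $f_0=0$. Then $E_f\tilde m=E_0\tilde m+Af$, and \eqref{unbiased} and \eqref{dist} give $d_k=O(k^{-1/2})$.

For a general rule we show that, if $d_k=O(k^{-\kappa})$ for some $\kappa\ge0$, then
\begin{equation}\label{boot}
d_k=O(k^{-\kappa'})\quad\text{for every }\kappa'<\frac{1+2\kappa}{4+4\kappa}.
\end{equation}
Starting from $\kappa=0$, iteration then gives (a), because $\kappa_*$ is the positive fixed point of this increasing map. From now on set $\tilde m=0$ when $\|\tilde m\|>\sqrt n$. This preserves \eqref{unbiased}.

\emph{Step 3: the prior.} Let $C_1$ exceed the constant in \eqref{unbiased} by one, let $p=\lceil16C_1n\rceil$, and assume $d_p>0$. Choose $p$ elements of $\F$, called atoms, that span a parallelepiped of at least half the largest possible volume. Each atom is at distance at least $d_p/2$ from the span of the others.

Fix a small $\eta>0$ and set
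\[
k=\lceil n^{1/(2+2\kappa)}\rceil,\quad B=\lceil n^\eta\rceil,\quad N=1+B^3k\le n,\quad w=1/(2N).
\]
Draw $\phi_1,\dots,\phi_N$ uniformly from the atoms and $\zeta_1,\dots,\zeta_N$ from $N(0,1)$, all independently. Let $f=w\sum_{\nu\ge1}\zeta_\nu\phi_\nu$ and $f_0=w\sum_{\nu\ge2}\zeta_\nu\phi_\nu$. Both lie in $\F$ except with probability $e^{-cN}$. Because of the truncation, $E\|E_f\tilde m-f\|^2\le C/n$ and $E_0\|\tilde m\|^2\le C_1$ for large $n$. Define $A$ and $V$ with this $f_0$.

\emph{Step 4: most atoms are masked by the others.} Fix an atom $\phi$, and let the regression function be $f_0+zw\phi$. Given the design and $\phi_2,\dots,\phi_N$, the responses form a Gaussian location family in $z$. Its Fisher information is
\[
\mathcal I=\min_{c}\Big\{|c|^2+w^2\sum_{i=1}^n\Big(\phi-\sum_{\nu\ge2}c_\nu\phi_\nu\Big)(x_i)^2\Big\}\le n .
\]
Split $\phi_2,\dots,\phi_N$ into $B$ groups of size $N'=B^2k$. For one group, let $\mathcal I^*=\min_c\{|c|^2+nw^2\|\phi-\sum c_\nu\phi_\nu\|^2\}$, with the sum over that group. Let $\phi$ also be drawn uniformly, and let $R$ be $nw^2$ times the sum of the tensor squares of these $N'+1$ atoms. The Sherman--Morrison formula and exchangeability give
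\[
E\frac{\mathcal I^*}{1+\mathcal I^*}=\frac{E\,\mathrm{tr}\{R(I+R)^{-1}\}}{N'+1}\le\frac k{N'}+nw^2d_k^2\le\frac C{B^2}.
\]
Here we used that the eigenvalues of $R$ beyond the first $k$ sum to at most $(N'+1)nw^2d_k^2$. Call $\phi$ \emph{good} if $\Pr(\mathcal I^*>1/B\mid\phi)\le1/2$. All but a fraction $C/B$ of the atoms are good.

For a good $\phi$, some group has $\mathcal I^*\le1/B$, except with probability $2^{-B}$. Use its minimizer $c$ to bound $\mathcal I$. The $n$ terms $w^2(\phi-\sum c_\nu\phi_\nu)(x_i)^2$ are conditionally independent and at most $w^2(1+\sqrt N)^2\le B^{-2}$, and their sum has mean at most $1/B$. By Chernoff's bound, the sum exceeds $3/B$ with probability at most $e^{-B}$. Thus $\Pr(\mathcal I>4/B)\le2^{1-B}$.

\emph{Step 5: linearization.} For good $\phi$, let $u(\phi)$ be a unit vector in the direction of $(A-I)\phi$. For the other atoms put $u(\phi)=0$. Let $\Psi(z)$ be the expectation of $\ip{\tilde m}{u(\phi)}$ under $f_0+zw\phi$. Then $\Psi'(0)=w\ip{A\phi}{u(\phi)}$.

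The $D$th derivative of a Gaussian location density, divided by the density, has second moment $D!\,\mathcal I^D$. By Step 4, for a large fixed $D$,
\[
\sup_z|\Psi^{(D)}(z)|\le\{n\,D!\,E(\mathcal I^D)\}^{1/2}=O(1/n).
\]
Choose a bounded function $\vartheta$, supported in $[-1,1]$, such that $E\{\vartheta(\zeta_1)\zeta_1^j\}$ equals one for $j=1$ and zero for the other $j$ with $0\le j<D$. Taylor's formula gives
\[
E\{\vartheta(\zeta_1)\ip{\tilde m-f}{u(\phi_1)}\}=wE\{\|(A-I)\phi_1\|;\ \phi_1\text{ good}\}+O(1/n).
\]
By exchangeability, the left side equals $N^{-1}E\ip{E_f\tilde m-f}{\sum_\nu\vartheta(\zeta_\nu)u(\phi_\nu)}$. The terms of the last sum are independent, bounded and centered, so the left side is $O\{(Nn)^{-1/2}\}$. By Markov's inequality and \eqref{dist}, some $p'\ge p/2$ atoms lie within $r=C(N/n)^{1/2}$ of $V$.

These atoms have biorthogonal vectors of norm at most $2/d_p$. Form the $p'\times p'$ matrix of inner products between those vectors and the residuals of the atoms from $V$. Its nuclear norm is at most $2p'r/d_p$. It differs from the identity by a matrix of rank at most $\dim V\le p'/2$, so its nuclear norm is at least $p'/2$. Hence
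\[
d_p\le4r\le Cn^{3\eta/2-(1+2\kappa)/(4+4\kappa)}.
\]
This proves \eqref{boot}, and hence (a).

\emph{Step 6: proof of (b).} Choose $\beta\in(\kappa_*,1/2)$ and $\eta>0$ with $\eta+\beta(1+3\eta)<\kappa$. Let $\mathcal C=\{c:\sum_{a\ge1}a^\eta|c_a|\le1\}$.

We use the matrix deviation inequality of Liaw et al.\ (2017). If $U$ has $s$ rows of independent random signs and $T$ is a bounded set, then with probability at least $1-2e^{-z^2}$,
\[
\sup_{c\in T}\big||Uc|-s^{1/2}|c|\big|\le C\Big(E\sup_{c\in T}\zeta^{\rm T}c+z\sup_{c\in T}|c|\Big),
\]
where $\zeta$ is standard normal and $C$ is absolute. Apply it to the finite-dimensional sections of $2\mathcal C$, whose Gaussian widths are bounded, with $s=2^l$ and $z^2=2(l+1)$. A union bound gives matrices $U_l$, $l\ge0$, with $2^l$ rows and entries $\pm2^{-l/2}$, such that
\begin{equation}\label{rip}
\big||U_lc|-|c|\big|\le C(l+1)^{1/2}2^{-l/2}\qquad(c\in2\mathcal C,\ l\ge0).
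\end{equation}
Let $f_c$ be the centered function on $[0,1]$ whose Haar coefficients at level $l$ are $(1-2^{-\beta})2^{-\beta l}U_lc$. Then $\F=\{f_c:c\in\mathcal C\}$ is compact, convex, symmetric and bounded by one.

To bound the widths, let $p=8k$ and $2^l\asymp p^{1+3\eta}$. Apply \eqref{rip} to $p^{-\eta}$ times the sum of two coordinate vectors. For large $k$, the first $p$ columns of $U_l$ are unit vectors with inner products at most $p^{-1/2}$ in modulus. The $k$ largest eigenvalues of their Gram matrix therefore sum to at most $(2kp)^{1/2}=p/2$. So every $k$-dimensional subspace is at distance at least $2^{-1/2}$ from one of these columns. Hence $d_k\ge cp^{-\eta}2^{-\beta l}$, and $k^\kappa d_k\to\infty$.

To construct the rule, let $m=f_c$, and estimate the coefficient of each Haar function $\psi$ by $(2/n)\sum_i\delta_iy_i\psi(x_i)$. Take a level $l$ with $s=2^l\asymp n^{1/(2+2\beta)}$, and fit $\hat c\in\mathcal C$ by least squares to the estimated coefficients at that level. Their total mean squared error is $O(s/n)$, so $E|U_l(\hat c-c)|^2\le Cs^{1+2\beta}/n\le C/s$. By \eqref{rip}, $E|\hat c-c|^2\le C(\log n)/s$.

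Let $\hat m$ have the estimated coefficients at the levels with at most $n$ functions, and those of $f_{\hat c}$ at the finer levels. Write $\hat m-m=e_1+e_2$ accordingly. The coarse part $e_1$ has mean zero, bounded pointwise variance, and $E\ip q{e_1}^2\le C\|q\|^2/n$. The fine part $e_2$ is bounded, and \eqref{rip} gives
\[
E\|e_2\|^2\le Cn^{-2\beta-1/(2+2\beta)}\log n=o(1/n),
\]
because $\beta>\kappa_*$. Finally,
\[
E(T_n^2)\le E\ip q{\hat m-m}^2+n^{-1}E\int(\hat m-m)^2q\,dP=O(1/n).\qquad\square
\]

\subsection*{S7. Proof of Theorem \ref{thm:weights}}

(a) Write $\rho=\rho(\alpha)$. Localization on $\F\times\{\|m\|\le1\}$ makes the assumed bound uniform over $f\in\bar f+\epsilon\F$ and over $m$ in a ball of radius $\epsilon$. Let $\hat\omega_i(x)$ be the weight that unit $i$ would receive if $(x_i,\delta_i)$ were replaced by $(x,1)$, and let $\hat\omega(x)=n^{-1}\sum_i\hat\omega_i(x)$.

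The errors $\varepsilon_i$ contribute $n^{-2}E\sum_i\delta_i\hat\omega_i^2\ge E\|\hat\omega\|^2/(4n)$ to the variance. The bias is $\ip m{\pi E\hat\omega-1}$. Hence, uniformly in $f$,
\[
E\|\hat\omega\|^2\le Cn^{1-2\rho},\qquad\|E\hat\omega-1-e^f\|\le Cn^{-\rho}.
\]
Suppose that the conclusion fails, and use the sequence in \eqref{scales}. Take $f=\bar f+\epsilon\tau\Gamma$ and $u=e^{-\bar f}(\hat\omega-1)-1$. Since $|\tau\Gamma|\le1$,
\[
E\ip u\Gamma\ge E\ip{e^{\epsilon\tau\Gamma}-1}\Gamma-Cn^{-\rho}\ge\epsilon\tau/e-Cn^{-\rho}.
\]
Lemma \ref{lem:hide} bounds the left side by $Cn^{-\rho}(nN/k)^{1/2}$. This contradicts \eqref{scales}.

(b) By \eqref{block}, $\|\chi f\|_{a,0}$ is bounded on $\F$ for some $a>1$. For this norm, $\Omega^{-1}*\Omega^{-1}\le C\Omega^{-1}$, so the Cauchy--Schwarz inequality gives $\|hh'\|_{a,0}\le C\|h\|_{a,0}\|h'\|_{a,0}$. Summing the exponential series shows that $2\chi+e^{\chi f}-1$ is bounded in this norm, and hence in $\cH$. It equals $\omega$ on the unit cube, so we may assume $\|\omega\|_{\cH}\le H$, where $H$ depends only on $\F$. In particular $\omega\le H$.

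Let $\Sigma h=E\{\delta h(X)K_X\}$ and $R=I-\Sigma/4$. Both are positive contractions for $\|\cdot\|_{\cH}$ and for $\|\cdot\|_\delta$, and $\|h\|_\delta^2=\ip h{\Sigma h}_{\cH}$ for $h\in\cH$. Put $r_j=1-\delta_jw_j(x_j)$, and let $[\cdot]^\circ$ denote centering given the first $j-1$ units. The conditional mean of $r_jK_{x_j}$ is $\Sigma(\omega-w_j)$, so
\begin{equation}\label{rec}
w_i=(I-R^{i-1})\omega+\frac14\sum_{j<i}R^{i-1-j}[r_jK_{x_j}]^\circ .
\end{equation}
Let $V_i=\max_{j\le i}\sup_xE\{w_j(x)^2\}$. For every fixed $h$,
\begin{equation}\label{rj}
E\{r_j^2h(x_j)^2\}\le2(H+V_j)\|h\|_\delta^2 .
\end{equation}
Evaluate \eqref{rec} at $x$, and use \eqref{rj} together with $\sum_{l\ge0}\|R^lK_x\|_\delta^2\le4$. This gives $V_i\le H^2+(H+V_{i-1})/2$, and hence $V_i\le2H^2+H$ for all $i$.

Since $\theta=\ip\omega m_\delta$, summing \eqref{rec} over $i$ gives
\[
n(\hat\theta_{\rm PS}-\theta)=\sum_{j=1}^n\big[\delta_jw_j(x_j)y_j+r_jm_j(x_j)\big]^\circ-\Big\langle\sum_{i=1}^nR^{i-1}\omega,\ m\Big\rangle_\delta,
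\]
where $m_j=(I-R^{n-j})m$ and $\|m_j\|_\delta\le\|m\|_\delta$. The first term is a martingale with variance at most $CnE(Y^2)$, by the bound on $V_n$ and \eqref{rj}. For the second term,
\[
\Big\|\sum_{i=1}^nR^{i-1}\omega\Big\|_\delta^2\le H^2\sup_{0<\mu\le1}\mu\min(n,4/\mu)^2\le4nH^2 .\qquad\square
\]

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans.\ Inform.\ Theory} 39, 930--945.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann.\ Statist.} 31, 1033--1053.

Cand\`es, E. J., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm.\ Pure Appl.\ Math.} 59, 1207--1223.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat.\ Soc.\ B} 78, 673--700.

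Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. \emph{J. Amer.\ Statist.\ Assoc.} 89, 81--87.

Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann.\ Statist.} 51, 1510--1533.

Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Ann.\ Statist.} 44, 1363--1399.

Ertefaie, A., Hejazi, N. S. and van der Laan, M. J. (2020). Nonparametric inverse probability weighted estimators based on the highly adaptive lasso. arXiv:2005.11303.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

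Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71, 1161--1189.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann.\ Statist.} 49, 3206--3227.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{J. Mach.\ Learn.\ Res.} 21(62), 1--54.

Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{Conference on Learning Theory}.

Kanamori, T., Suzuki, T. and Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. \emph{Mach.\ Learn.} 86, 335--367.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc.\ Natl.\ Acad.\ Sci.} 119(4).

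Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab.\ Theory Related Fields} 113, 221--253.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 2169, 277--299.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Ann.\ Statist.} 23, 824--835.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

van der Laan, M. J., Benkeser, D. and Cai, W. (2019). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607.

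Wang, H. and Kim, J. K. (2021). Statistical inference using regularized M-estimation in the reproducing kernel Hilbert space for handling missing data. arXiv:2107.07371.
\par}

\end{document}
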